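\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{\textbf{\Large A One-Step Proof of the False Alarm Bound\\ for Robust Monitoring of Many Data Streams}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Schemes that combine many local CUSUM statistics need false alarm guarantees that hold in every dimension. Zhang, Mei and Shi based their theory of robust $L_\alpha$-CUSUM schemes on such a guarantee, a non-asymptotic lower bound on the average run length. In this article, we give a simpler proof of that bound. We start the local statistics from independent exponential variables and follow them for one time step. The argument needs no change of measure, stationary limit, maximal inequality or union bound over time. It applies to every monotone way of combining the local statistics, and it improves the original bound by a factor of four. In addition, we deduce the formula for the false alarm breakdown point.}

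\section{Introduction}

Sequential change-point detection for many data streams has a large literature, see \cite{mei,xie,chan} and the review \cite{halme}. A common design runs Page's CUSUM recursion \cite{page} on each stream and combines the results into one global statistic. Zhang, Mei and Shi \cite{zms} adapted this design to data with outliers. Their central result, \cite[Theorem 4.1]{zms}, bounds the average run length (ARL) to false alarm from below for any number of streams. Their efficiency score, their tuning rules and their breakdown point formula all rest on it.

In the literature, such bounds are obtained by controlling the global statistic at each fixed time and then adding over time. The proof in \cite{zms}, which builds on \cite{liu}, has five stages. It tilts the data density so that the local statistic becomes a likelihood-ratio CUSUM. It passes to the stationary limit, and quotes a tail bound for that limit from \cite[Appendix 2]{siegmund}. It then applies a Chernoff bound, and finally a union bound over an optimized time horizon, which costs a factor $1/4$. The shortest related proof we know is that of Fellouris, Bayraktar and Lai \cite[Lemma 4]{fbl}, for the plain sum of classical CUSUM statistics. They compare the sum with a sum of independent exponential variables and obtain the factor $1/2$, but they still use the quoted tail bound and the union bound. For charts based on $p$-values, Nguyen and Wang \cite{nguyen} obtain the factor $1/2$ in general. They obtain the factor $1$ when each $p$-value is valid conditionally on the past, which the CUSUM tail bound does not provide.

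In this paper, we work with the equation for the ARL itself. Averaging it over an exponential starting point shows that the ARL is at least the reciprocal of the probability that the starting point lies in the alarm region. Of the five stages above only the Chernoff bound remains, and it is now applied to exactly exponential variables. The whole proof of the bound is Appendix A, which has three displayed formulas.

The ingredients are classical. First, the ARL equation is due to Page \cite{page}, and random starting points were used by Pollak \cite{pollak} for a different purpose. Second, our one-step comparison (\ref{eq:step}) is the induction step in Kingman's bound for waiting times in queues \cite{kingman}. Third, averaging a first-step equation against an invariant law is a familiar proof of Kac's recurrence formula \cite{kac}. Our observation is that, by monotonicity, the exponential law can take the place of the invariant law in that proof. We have not seen this argument in the change-point literature.

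Sections \ref{sec:form} and \ref{sec:schemes} recall the model and the schemes. Section \ref{sec:arl} states the false alarm bound, and Section \ref{sec:bd} applies it to recover the breakdown point formula, \cite[Theorem 5.1]{zms}. Section \ref{sec:con} contains closing remarks, and the proofs are collected in the Appendix. We do not revisit the detection delay and efficiency score results of \cite{zms}.

\section{Problem Formulation}\label{sec:form}

We observe $X_{k,n}$ from streams $k=1,\dots,K$ at times $n=1,2,\dots$, and we wish to detect a change of the nominal density from $f_0$ to $f_1$ in some streams. When there is no change, all observations are independent and follow the gross error model \cite{huber}
\begin{equation}\label{eq:model}
h_0=(1-\epsilon)f_0+\epsilon g_0 ,
\end{equation}
where $0\le\epsilon<1$ and $g_0$ is an arbitrary density. We write $\E^{(\infty)}_{h_0}$ for expectation in this situation, so that the ARL of a stopping time $T$ is $\E^{(\infty)}_{h_0}T$.

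Consider a family of stopping times $T(b)$ with thresholds $b_\gamma>0$ such that $\E^{(\infty)}_{f_0}T(b_\gamma)\sim\gamma$ as $\gamma\to\infty$. Its \emph{false alarm breakdown point}, introduced in \cite{zms}, is
\begin{equation}\label{eq:bdef}
\epsilon^*(T)=\inf\Big\{\epsilon\in[0,1):\ \inf_{g_0}\,\log \E^{(\infty)}_{h_0}T(b_\gamma)=o(\log\gamma)\Big\},
\end{equation}
with the value $1$ if the set is empty.

\section{The monitoring schemes}\label{sec:schemes}

\subsection{Local statistics}

For $\alpha>0$, put
\[
Y(x)=\frac{[f_1(x)]^\alpha-[f_0(x)]^\alpha}{\alpha}.
\]
For $\alpha=0$, put $Y=\log(f_1/f_0)$, with $Y=0$ where both densities vanish. Writing $x^+=\max\{x,0\}$, the $L_\alpha$-CUSUM statistic of stream $k$ is
\begin{equation}\label{eq:cusum}
W_{k,0}=0,\qquad W_{k,n}=\big(W_{k,n-1}+Y(X_{k,n})\big)^+ .
\end{equation}

\subsection{Global statistics}

Let $G$ be a Borel function on $[0,\infty)^K$ that is nondecreasing in each coordinate. For $b>0$, define
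\begin{equation}\label{eq:NG}
N_G(b)=\inf\{n\ge1:\ G(W_{1,n},\dots,W_{K,n})\ge b\}.
\end{equation}
The soft-thresholding scheme $N^{(soft)}_\alpha(b,d)$ and the top-$r$ scheme $N^{(r)}_\alpha(b)$ of \cite{zms} correspond to
\[
G(w)=\sum_{k=1}^K(w_k-d)^+\qquad\text{and}\qquad G(w)=\sum_{k=1}^r w_{(k)},
\]
respectively. Here $d\ge0$, $1\le r\le K$, and $w_{(1)}\ge\dots\ge w_{(K)}$ are the ordered coordinates.

\section{Average run length to false alarm}\label{sec:arl}

The following theorem contains the bounds of \cite[Theorem 4.1]{zms}. There, $\lambda$ is the positive root $\lambda(\epsilon,\alpha;g_0)$ of $\E_{h_0}e^{\lambda Y(X)}=1$, and the right-hand sides of (\ref{eq:a}) and (\ref{eq:b}) are multiplied by $1/4$.

\begin{theorem}\label{thm:arl}
Let $\lambda>0$ satisfy $\E_{h_0}e^{\lambda Y(X)}\le1$, and let $\xi=(\xi_1,\dots,\xi_K)$ have independent exponential coordinates with rate $\lambda$. Then every scheme (\ref{eq:NG}) satisfies
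\begin{equation}\label{eq:main}
\E^{(\infty)}_{h_0}[N_G(b)]\ge\frac{1}{\Prob(G(\xi)\ge b)} .
\end{equation}
In particular:

\noindent (a) If $\lambda b>Ke^{-\lambda d}$, then
\begin{equation}\label{eq:a}
\E^{(\infty)}_{h_0}[N^{(soft)}_\alpha(b,d)]\ge\exp\Big(\Big[\sqrt{\lambda b}-\sqrt{Ke^{-\lambda d}}\Big]^2\Big).
\end{equation}
(b) If $\lambda b>K$, then
\begin{equation}\label{eq:b}
\E^{(\infty)}_{h_0}[N^{(r)}_\alpha(b)]\ge\exp\Big(\Big[\sqrt{\lambda b}-\sqrt{K}\Big]^2\Big).
\end{equation}
\end{theorem}

Three comments are in order. First, for a single classical CUSUM statistic without contamination we have $\lambda=1$, and (\ref{eq:main}) is Lorden's lower bound $e^b$ \cite{lorden}.

Second, (\ref{eq:main}) can be an equality for every $K$. Take $\alpha=\epsilon=0$ and $G(w)=\max_k w_k$, and let $f_0$ and $f_1$ be uniform on $[0,1]$ and $[0,e^{-b}]$. Each increment equals $b$ with probability $e^{-b}$ and $-\infty$ otherwise, so $\lambda=1$. The run length is geometric with success probability $1-(1-e^{-b})^K=\Prob(G(\xi)\ge b)$.

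Finally, the statement in \cite{zms} also says that the positive root exists and is unique when $\E_{h_0}Y(X)<0$, with a reference to Wald \cite[Appendix A.2]{wald}. Existence needs the regularity conditions of Wald's lemma, which are left implicit there. For example, let $f_0=N(0,1)$, $f_1=N(1,1)$, $\alpha=0$ and $\epsilon>0$, and let $g_0$ be Student's $t_3$ density. Then $Y(X)=X-1/2$ has mean $-1/2$, but $\E_{h_0}e^{tY(X)}=\infty$ for all $t>0$. Nor is there a root when $Y(X)<0$ almost surely. Theorem \ref{thm:arl} covers every case in which the root exists. For completeness, we record the classical fact with its conditions; it applies to $Z=Y(X)$.

\begin{proposition}\label{prop:root}
Suppose $-\infty\le\E Z<0$, and put $\varphi(t)=\E e^{tZ}$. The equation $\varphi(t)=1$ has at most one positive root. If $\varphi$ is finite on $(0,\infty)$, then $\varphi(t)<1$ for all small $t>0$, and if also $\Prob(Z>0)>0$, then the root exists.
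\end{proposition}

\section{Breakdown point analysis}\label{sec:bd}

Theorem \ref{thm:arl} asks only for an inequality, so one value of $\lambda$ can serve all outlier densities at once. This is what the infimum over $g_0$ in (\ref{eq:bdef}) requires. Let $M(\alpha)=\operatorname{ess\,sup}_x Y(x)$, and let
\begin{equation}\label{eq:dpd}
d_\alpha(f_0,f_1)=\int\Big\{f_1^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_0f_1^\alpha+\frac1\alpha f_0^{1+\alpha}\Big\}\,dx
\end{equation}
be the density power divergence of \cite{basu}, with $d_0(f_0,f_1)=\int f_0\log(f_0/f_1)\,dx$.

\begin{theorem}\label{thm:bd}
Let $f_i(x)=f(x-\theta_i)$, where $f$ is a density on the real line and $\theta_0\ne\theta_1$. Fix $\alpha\ge0$, $K$, $d$ and $r$, and let $N_\alpha$ be either the soft-thresholding or the top-$r$ scheme, with thresholds $b_\gamma$ as in Section \ref{sec:form}. Then
\begin{equation}\label{eq:bp}
\epsilon^*(N_\alpha)=\frac{d_\alpha(f_0,f_1)}{d_\alpha(f_0,f_1)+(1+\alpha)M(\alpha)} .
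\end{equation}
The ratio is read as $0$ if $M(\alpha)=\infty$, and as $1$ if $M(\alpha)<\infty=d_\alpha(f_0,f_1)$.
\end{theorem}

This is \cite[Theorem 5.1]{zms}, without the assumption that $f$ is continuous. As observed there, (\ref{eq:bp}) is the contamination level at which the largest possible mean increment changes sign. Appendix C checks that breakdown in the sense of (\ref{eq:bdef}) occurs exactly at this level. The worst-case ARL grows exponentially in $b$ below it, and at most linearly above it.

\section{Conclusion}\label{sec:con}

The false alarm bound of \cite{zms} follows from the ARL equation and the fact that one CUSUM step makes an exponential variable stochastically smaller. The argument does not need the streams to have the same law: each $\xi_k$ may be given the rate that suits its own stream. It does use independence across streams, and correlated streams would need a further argument.

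\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:arl}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\mathbf Y=(Y_1,\dots,Y_K)$ be the increments of one time step, independent of $\xi$, and put $\xi'=(\xi+\mathbf Y)^+$ coordinatewise. Since $\Prob(\xi_k>t)\le e^{-\lambda t}$ for every real $t$, we have for $x\ge0$
\begin{equation}\label{eq:step}
\Prob(\xi_k'>x)=\Prob(\xi_k>x-Y_k)\le\E e^{-\lambda(x-Y_k)}\le e^{-\lambda x}=\Prob(\xi_k>x).
\end{equation}
Both $\xi$ and $\xi'$ have independent coordinates. Replacing one coordinate at a time therefore gives $\E U(\xi')\ge\E U(\xi)$ for every bounded nonincreasing Borel function $U$.

Let $L(w)$ be the mean of (\ref{eq:NG}) when the recursions (\ref{eq:cusum}) start from $w\in[0,\infty)^K$. The ARL is $L(0)$, which we may assume finite. Raising $w$ cannot lower any later value of the statistics, so $L$ is nonincreasing. Hence $U(w)=L(w)\mathbf 1\{G(w)<b\}$ is bounded and nonincreasing. Conditioning on the first step gives $L(w)=1+\E U((w+\mathbf Y)^+)$ for every $w$. Averaging over $w=\xi$, we obtain
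\begin{equation}\label{eq:avg}
1=\E L(\xi)-\E U(\xi')\le\E\big[L(\xi)-U(\xi)\big]\le L(0)\,\Prob(G(\xi)\ge b),
\end{equation}
because $L-U=L\,\mathbf 1\{G\ge b\}$. This proves (\ref{eq:main}).

(a) Put $\mu=Ke^{-\lambda d}$ and $s=\sqrt{\mu/(\lambda b)}\in(0,1)$. The variable $(\xi_k-d)^+$ is exponential with rate $\lambda$ with probability $e^{-\lambda d}$, and is zero otherwise. Its moment generating function at $\lambda(1-s)$ is therefore $1+e^{-\lambda d}(1/s-1)$. By Markov's inequality and $1+u\le e^u$,
\begin{equation}\label{eq:chernoff}
\Prob\Big(\sum_{k=1}^K(\xi_k-d)^+\ge b\Big)\le e^{-\lambda b(1-s)+\mu(1/s-1)}=e^{-(\sqrt{\lambda b}-\sqrt\mu)^2}.
\end{equation}
Now (\ref{eq:a}) follows from (\ref{eq:main}).

(b) The sum of the $r$ largest coordinates is at most the sum of all coordinates, so (\ref{eq:b}) follows from (\ref{eq:a}) with $d=0$. \qed

\subsection*{B. Proof of Proposition \ref{prop:root}}

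For $z\ne0$, including $z=-\infty$, the quotient $(e^{tz}-1)/t$ is strictly increasing in $t>0$ and tends to $z$ as $t\downarrow0$. Thus $q(t)=(\varphi(t)-1)/t$ is strictly increasing where it is finite, which gives uniqueness. If $\varphi$ is finite, then $q$ is continuous by dominated convergence, and $q(0+)=\E Z<0$ by monotone convergence. If also $\Prob(Z>0)>0$, then $\varphi(t)\to\infty$ as $t\to\infty$, so $q$ has a zero. \qed

\subsection*{C. Proof of Theorem \ref{thm:bd}}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

Write $N(b)$ for the scheme and $M=M(\alpha)$, and set $d=0$ for the top-$r$ scheme. Note that $M>0$, because the densities differ. Either scheme has stopped by time $n$ if $W_{1,n}\ge b+d$.

Suppose $M=\infty$ and $\epsilon>0$. For each $b$, choose $g_0$ concentrated on $\{Y\ge b+d\}$. The first outlier in stream 1 forces an alarm, so the ARL lies between $1$ and $1/\epsilon$. Hence $\epsilon^*(N_\alpha)=0$. From now on, let $M<\infty$.

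\medskip\noindent\emph{The mean increment.} We claim that
\begin{equation}\label{eq:J}
J:=-\E_{f_0}Y(X)=\frac{d_\alpha(f_0,f_1)}{1+\alpha}\in(0,\infty].
\end{equation}
For $\alpha=0$, this is the positivity of the Kullback--Leibler divergence. For $\alpha>0$, put $D=f_1^{1+\alpha}-f_0^{1+\alpha}$. Strict convexity of $u\mapsto u^{(1+\alpha)/\alpha}$ gives
\[
(1+\alpha)f_0Y\le D\le(1+\alpha)f_1Y,
\]
with strict inequalities where $f_0\ne f_1$. The integrand in (\ref{eq:dpd}) is $D-(1+\alpha)f_0Y$, so $d_\alpha(f_0,f_1)>0$, and it suffices to show that $\int D=0$. This is translation invariance if $f^{1+\alpha}$ is integrable. In general, truncate $f$ at height $j$ and let $j\to\infty$. Monotone convergence shows that the positive and negative parts of $D$ have equal integrals, and these are finite because $D\le(1+\alpha)Mf_1$ almost everywhere.

Put $\Delta(\epsilon)=\epsilon M-(1-\epsilon)J$. By (\ref{eq:J}), $\Delta$ is negative below the level (\ref{eq:bp}) and positive above it.

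\medskip\noindent\emph{The case $\Delta(\epsilon)<0$.} Let $Z$ equal $M$ with probability $\epsilon$, and otherwise have the law of $Y(X)$ under $f_0$. Then $Z\le M$ and $\E Z=\Delta(\epsilon)<0$, so Proposition \ref{prop:root} gives $\lambda>0$ with $\E e^{\lambda Z}\le1$. For every $g_0$, we have $\E_{h_0}e^{\lambda Y(X)}\le\E e^{\lambda Z}\le 1$. Theorem \ref{thm:arl} and the inequality $(x-y)^2\ge x^2/2-y^2$ yield
\begin{equation}\label{eq:below}
\inf_{g_0}\,\log\E^{(\infty)}_{h_0}N(b)\ge\lambda b/2-K
\end{equation}
when $\lambda b>K$. For smaller $b$, the same bound is trivial.

\medskip\noindent\emph{The case $\Delta(\epsilon)>0$.} Choose $g_0$ concentrated where $Y$ is so close to $M$ that $I=\E_{h_0}Y(X)>0$. For $n\le N(b)$, we have $\sum_{i\le n}Y(X_{1,i})\le W_{1,n}\le b+d+M$. Wald's identity at the bounded stopping time $\min\{N(b),n\}$, followed by $n\to\infty$, gives
\begin{equation}\label{eq:above}
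\E^{(\infty)}_{h_0}N(b)\le(b+d+M)/I .
\end{equation}

\medskip\noindent\emph{The size of $b_\gamma$.} Taking $\epsilon=0$ in (\ref{eq:below}) shows that $b_\gamma=O(\log\gamma)$. In the other direction, $p=\Prob_{f_0}(Y(X)\ge\delta)$ is positive for some $\delta>0$. Otherwise the statistics would stay at zero under $f_0$, and no $b_\gamma$ would exist. Divide time into blocks of length $\ell=\lceil(b+d)/\delta\rceil$. A block in which all increments of stream 1 are at least $\delta$ forces an alarm, so $\E^{(\infty)}_{f_0}N(b)\le\ell p^{-\ell}$. Hence $\log\gamma=O(b_\gamma+1)$, and $b_\gamma$ has exact order $\log\gamma$.

\medskip
Now set $b=b_\gamma$. If $\Delta(\epsilon)<0$, then by (\ref{eq:below}) the infimum over $g_0$ in (\ref{eq:bdef}) is at least a positive multiple of $\log\gamma$ for large $\gamma$. If $\Delta(\epsilon)>0$, then by (\ref{eq:above}) it is $O(\log\log\gamma)$. This proves (\ref{eq:bp}). \qed

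\end{document}
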